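\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dv}[2]{{\frac{\partial #1}{\partial #2}}}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A worst-case analysis of the attraction basin of the Extended Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonnabel and Slotine proved that the continuous-time Extended Kalman Filter, used as a deterministic observer, converges from a ball of radius proportional to $\chi^{-1/2}$, where $\chi$ is the ratio of the upper and lower bounds assumed on its covariance. We determine how far this radius can be improved. Under covariance and Hessian bounds alone it can be doubled, and no observer can guarantee more. The answer changes for time-invariant systems with bounded Jacobian and Hessian and $m$ linear outputs, when a filter with isotropic process weight has been tracking a trajectory of bounded speed and is then displaced. The worst-case radius is then of exact order $1/\sqrt{\log(1+\min(m,\log\chi))}$, with constants independent of the dimension. In this setting the factor $\chi^{-1/2}$ can thus be replaced by $(\log\log\chi)^{-1/2}$, and an explicit family of systems shows that the iterated logarithm cannot be removed.
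\end{abstract}

\section{Introduction}

The Extended Kalman Filter (EKF) is in general only a local observer, so it matters how large an error it can recover from. Its local convergence is established in, e.g., \cite{baras,song,reif,krener}. Explicit radii are usually obtained by assuming that the solution of the Riccati equation satisfies $\underline pI\le P(t)\le\overline pI$, and measuring the error in the metric $P^{-1}$. Returning to the Euclidean norm costs a power of
$$\chi=\overline p/\underline p.$$
For a linear output, the Lyapunov analysis of \cite{reif} gives a radius proportional to $\chi^{-1}$. The contraction analysis of Bonnabel and Slotine \cite{BS} improves it to $\chi^{-1/2}$.

One feature of the bounds of \cite{BS} is that they do not involve the size of the output matrix. The sensors still enter through $\chi$, since accurate measurements force $P$ to have small eigenvalues. If the measurement weight is $R=rI$ and the other data are fixed, the guaranteed radius tends to zero at least as fast as $r^{1/4}$. This raises the question of whether accurate sensors really shrink the attraction basin, and by how much.

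In this paper we answer by following the fast transient of the filter, which the metric $P^{-1}$ does not resolve. The mechanism is as follows. Sensors of $N$ different accuracies correct the measured coordinates one after another, so the estimate descends a staircase with $N$ orthogonal steps. The Jacobian is evaluated along this staircase, and the Riccati equation turns it into a displacement of the unmeasured coordinates, given by a line integral. For a time-invariant system the dominant part of this integral behaves like an area. A staircase of diameter $\eps$ can span an area of order $\eps^2\log N$, so the critical error is $1/\sqrt{\log N}$. The number $N$ is itself at most of order $\log\chi$.

The paper makes three contributions. First, we compute the exact worst-case radius under the assumptions of \cite{BS} (Theorem \ref{exact}). Second, and mainly, we prove that $1/\sqrt{\log 2N}$ is the exact order of the worst-case radius for every linear sensor that leaves some direction unmeasured (Theorem \ref{main}). This result concerns time-invariant systems with bounded Jacobian and Hessian, and a filter with bounded covariance and isotropic process weight that is displaced while tracking a trajectory of bounded speed. Third, we show that two of these restrictions are needed. For time-varying systems the exact order is $1/\sqrt N$, and for an arbitrary initial covariance it falls back to $\chi^{-1/2}$.

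Section \ref{II} treats the general case and states the main result. Section \ref{III} proves the convergence guarantees, and Section \ref{IV} constructs the matching examples. Section \ref{V} relates the results to earlier work.

\section{General results on the attraction basin}\label{II}

Consider the system
$$\dotex x=f(x,t),\qquad y=h(x,t),\qquad x\in\RR^n,\ y\in\RR^m,$$
with $f,h$ smooth, and a trajectory $x(t)$ defined for all $t\ge0$. The EKF is
\begin{align}
\dotex\hat x&=f(\hat x,t)-PC^TR^{-1}(h(\hat x,t)-y),\label{ekf}\\
\dotex P&=AP+PA^T+Q-PC^TR^{-1}CP,\label{ric}
\end{align}
where $A(t)=\dv fx(\hat x(t),t)$ and $C(t)=\dv hx(\hat x(t),t)$. The weights $Q\ge\underline qI>0$ and $R\ge\underline rI>0$ are constant. We write $\tilde x=\hat x-x$ and $\norm v_M^2=v^TMv$. All other norms are Euclidean or induced by the Euclidean norm. The next two assumptions are those of \cite{BS}, with the second taken globally, as in Table 1 of that paper.

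\paragraph*{Assumption 1} There are $\underline p,\overline p>0$ such that $\underline pI\le P(t)\le\overline pI$ for all $t\ge0$.

\paragraph*{Assumption 2} The second derivatives of $f$ and $h$ with respect to $x$ are bounded in norm by constants $\kappa_A$ and $\kappa_C$, not both zero.

\subsection{Exact radius under the standard assumptions}

For $0\le\gamma<\underline q/(2\overline p)$, let $\zeta_\gamma$ be the positive root of
$$\frac{\overline p^2}{\underline r}\kappa_C^2\zeta^2+2\overline p\kappa_A\zeta=\underline q-2\gamma\overline p.$$
Corollary 2 of \cite{BS} gives convergence at rate $\gamma$ when $\norm{\tilde x(0)}\le\zeta_\gamma\chi^{-1/2}$. The supremum of these radii is exactly half of the best possible one.

\begin{thm}\label{exact}
(i) Under Assumptions 1 and 2, let $0<\gamma<\underline q/(2\overline p)$ and $V=\norm{\tilde x}^2_{P^{-1}}$. If $V(0)\le4\zeta_\gamma^2/\overline p$, then $V(t)\le e^{-2\gamma t}V(0)$. In particular, the EKF converges exponentially whenever $\norm{\tilde x(0)}<2\zeta_0\chi^{-1/2}$.

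(ii) For all values of $\underline p,\overline p,\underline q,\underline r,\kappa_A,\kappa_C$ and every $\rho>2\zeta_0\chi^{-1/2}$, there is a scalar time-varying system satisfying Assumption 2 with two trajectories, $0$ and $x_*$, that have the same output and satisfy $|x_*(0)|<\rho$ and $x_*(t)=2\zeta_0$ for large $t$. On this output, the EKF started at $(\hat x,P)=(0,\underline p)$ satisfies Assumption 1.
\end{thm}

In case (ii), no observer given the initial guess $0$ can converge to both trajectories.

\paragraph{Proof} (i) We have $\dot{\tilde x}=A\tilde x+\phi-PC^TR^{-1}(C\tilde x+\psi)$, with Taylor remainders $\norm\phi\le\kappa_A\norm{\tilde x}^2/2$ and $\norm\psi\le\kappa_C\norm{\tilde x}^2/2$. Put $w=P^{-1}\tilde x$. Completing a square and using $\norm{\tilde x}\le\overline p\norm w$ gives
\begin{align}
\dot V&=-w^TQw+2w^T\phi-\norm{C\tilde x+\psi}_{R^{-1}}^2+\norm\psi_{R^{-1}}^2\label{Vdot}\\
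&\le-\Big(\underline q-\overline p\kappa_A\norm{\tilde x}-\frac{\overline p^2\kappa_C^2}{4\underline r}\norm{\tilde x}^2\Big)\norm w^2.\nonumber
\end{align}
If $V\le4\zeta_\gamma^2/\overline p$, then $\norm{\tilde x}\le2\zeta_\gamma$, and so $\dot V\le-2\gamma\overline p\norm w^2\le-2\gamma V$. This proves the first claim. The second follows from $V(0)\le\norm{\tilde x(0)}^2/\underline p$, with $\gamma$ small.

(ii) Take $Q=\underline q$ and $R=\underline r$. Let $p(t)$ be smooth and nondecreasing, with $p(0)=\underline p$ and $p(t)=\overline p$ for $t\ge t_0$. For $t\ge t_0$ the constant $4\zeta_0^2/\overline p$ solves
$$\dot U=U\Big(-\frac{\underline q}p+\kappa_A\sqrt{pU}+\frac{\kappa_C^2p^2U}{4\underline r}\Big).$$
Near this constant the right side is bounded independently of $t_0$. For small $t_0$ the solution therefore extends back to time $0$, stays positive, and satisfies $U(0)\to4\zeta_0^2/\overline p$ as $t_0\to0$. Put $x_*=\sqrt{pU}$, so that $x_*(0)<\rho$ for small $t_0$. Define $\alpha(t)$ by $\dot p=2\alpha p+\underline q-p^2\kappa_C^2x_*^2/(4\underline r)$, and let
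$$f(x,t)=\alpha(t)x+\tfrac12\kappa_Ax^2,\qquad h(x,t)=\tfrac12\kappa_Cx(x-x_*(t)).$$
Then $2\dot x_*/x_*=\dot p/p+\dot U/U=2\alpha+\kappa_Ax_*$. Thus $0$ and $x_*$ are trajectories with output zero, and $(\hat x,P)=(0,p)$ solves \eqref{ekf}--\eqref{ric}. \hfill$\square$

\subsection{Main result: the case of a linear output map}

When $\chi>1$, the preceding example relies on a large and rapidly varying Jacobian. We now exclude this. From here on $h(x,t)=Cx$ with $C$ constant, $\kappa_C=0$, and $Q=\underline qI$. Any $Q$ can be brought to this form by a linear change of coordinates.

We measure time in units of $\overline p/\underline q$, the covariance in units of $\overline p$, and the state in units of $\underline q/(\kappa_A\overline p)$. Then $\underline q=\overline p=\kappa_A=1$ and $\underline p=1/\chi$. The equations become
\begin{equation}\label{normal}
\dotex\tilde x=(A-PS)\tilde x+\phi,\qquad\dotex P=AP+PA^T+I-PSP,
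\end{equation}
where $\phi=f(\hat x,t)-f(x,t)-A\tilde x$. In terms of the original data, $S=(\overline p^2/\underline q)\,C^TR^{-1}C$.

\paragraph*{Assumption 3} We have $\norm{\partial f/\partial x}\le a$ everywhere, and the filter has already run for one unit of time. That is, $P$ extends to $[-1,0]$ as a solution of the Riccati equation in \eqref{normal} with $0<P\le I$, for some piecewise continuous $A(t)$ with $\norm{A(t)}\le a$.

\paragraph*{Assumption 4} The drift $f$ does not depend on time, $\norm{\dot x}\le a$ on $[0,1]$, and $A$ is continuously differentiable on $[-1,0)$ with $\norm{\dot A}\le a$.

\vspace{.3cm}

These assumptions describe a filter that has been tracking a trajectory of speed at most $a$, and whose estimate is displaced at time $0$. The simplest instance is an equilibrium, with $P(0)$ the stationary covariance there.

The sensors enter the result through a single integer. Let
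$$\Lambda=(I+S)^{1/2},$$
and let $N$ be the number of intervals $[2^i,2^{i+1})$, $i=0,1,\dots$, that contain an eigenvalue of $\Lambda$.

\begin{thm}\label{main}
Let $a\ge2$. There are a constant $c>0$ depending only on $a$, and an absolute constant $c'$, such that the following statements hold in every dimension and for all $C$ and $R$.

(i) Under Assumptions 1--4, if $\norm{\tilde x(0)}\le c/\sqrt{\log2N}$, then $\norm{\tilde x(t)}\le e^{-t/4}$ for all $t\ge0$.

(ii) Suppose $\ker C\ne\{0\}$. There are a drift $f$ vanishing at the origin and an estimate with $\norm{\hat x(0)}\le c'/\sqrt{\log2N}$ having the following property. If $x\equiv0$ and the filter is at rest at the origin before time $0$, then Assumptions 1--4 hold with $\chi=3+\norm\Lambda$, and $\hat x(t)$ converges to a nonzero point.

(iii) If Assumption 4 is deleted from (i) and (ii), both hold with $\sqrt N$ in place of $\sqrt{\log2N}$.
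\end{thm}

The proof occupies the next two sections. By the \emph{worst-case radius} of a class of systems and filters, we mean the supremum of the $\rho$ such that $\norm{\tilde x(0)}\le\rho$ implies $\tilde x(t)\to0$ throughout the class.

\begin{cor}\label{cor}
Let $a\ge2$, $m\ge1$ and $\chi\ge5$. Consider the systems of any dimension with at most $m$ linear outputs for which Assumptions 1--4 hold with $\underline p=1/\chi$. Up to factors depending only on $a$, their worst-case radius is
$$\frac1{\sqrt{\log(1+\min(m,\log\chi))}}.$$
Without Assumption 4 it is $1/\sqrt{\min(m,\log\chi)}$.
\end{cor}

\paragraph{Proof} Since $S$ has rank at most $m$, we have $N\le m+1$. Let $u$ be a unit eigenvector for the largest eigenvalue of $S$. Then $p=u^TPu$ satisfies $\dot p\le2a+1-\norm Sp^2$. As $p\ge1/\chi$ for all $t\ge0$, this forces
\begin{equation}\label{Schi}
\norm S\le(2a+1)\chi^2.
\end{equation}
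Hence $N\le1+\log_2(\sqrt{2a+2}\,\chi)$, and Theorem \ref{main} gives the lower bounds on the radius. For the upper bounds, apply it to $\Lambda=\operatorname{diag}(1,2,\dots,2^k)$ with $k=\min(m,\lfloor\log_2(\chi-3)\rfloor)$. \hfill$\square$

\section{A sufficient condition for convergence}\label{III}

Assumptions 1--3 are in force in this section, and all constants, including those in $O(\cdot)$, depend only on $a$. The bound $\underline p$ is never used. An estimate up to a given time uses $P\le I$ only up to that time, a fact needed in Section \ref{IV}.

\subsection{Reduction to a linear transient}

Let $\Phi(t,\tau)$ be the transition matrix of $A-PS$ along the actual run of the filter, and put $\Psi(t,\tau)=\Phi(t,\tau)P(\tau)$. If $\dot z=(A-PS)z+u$, the computation \eqref{Vdot} gives $\dotex\norm z^2_{P^{-1}}\le\norm u^2$. Together with $P\le I$ and the Riccati equation, this yields, for $-1\le\tau\le t$ and $-1\le s\le t$,
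\begin{gather}
\norm{\Psi(t,\tau)}\le1,\qquad\partial_\tau\Psi(t,\tau)=\Phi(t,\tau)\big(I+P(\tau)A(\tau)^T\big),\label{Psi}\\
\Big\|\int_s^t\Phi(t,\tau)u(\tau)\,d\tau\Big\|\le\Big\|\int_s^t\Phi(t,\tau)u(\tau)\,d\tau\Big\|_{P(t)^{-1}}\le\norm u_{L^2(s,t)}.\label{energy}
\end{gather}

\begin{lem}\label{reduce}
Let $\mu=\sup_{0\le t\le1}\norm{\Phi(t,0)\tilde x(0)}$. If $\mu\le1/6$, then $\norm{\tilde x(t)}\le4\mu e^{-t/4}$ for all $t\ge0$.
\end{lem}

\paragraph{Proof} Since $\norm\phi\le\norm{\tilde x}^2/2$, \eqref{energy} gives $\norm{\tilde x(t)}\le\mu+\frac12\sup_{[0,t]}\norm{\tilde x}^2$ for $t\le1$. By continuity, $\norm{\tilde x}\le2\mu$ on $[0,1]$. The function $z=t\tilde x$ vanishes at $0$ and solves $\dot z=(A-PS)z+\tilde x+t\phi$. By \eqref{energy},
$$\norm{\tilde x(1)}_{P(1)^{-1}}\le2\mu+2\mu^2\le3\mu\le1/2.$$
Now apply Theorem \ref{exact}(i) from time $1$ with $\gamma=1/4$, for which $2\zeta_\gamma=1/2$, and use $3e^{1/4}<4$. \hfill$\square$

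\subsection{A representation of the transient}

For $v\in\RR^n$ and $t\ge0$, put $\xi(t)=e^{-\Lambda t}v$. This is the staircase of the introduction. Its speed $\norm{\dot\xi(t)}$ is nonincreasing and at most $\norm v/t$. Moreover
\begin{gather}
\int_0^\infty\norm{\dot\xi}\,dt\le2\sqrt N\norm v,\qquad\int_0^\infty t\norm{\dot\xi}^2dt=\tfrac14\norm v^2,\label{length}\\
\norm{\xi(t)-\xi(s)}^2\le\norm{\xi(s)}^2-\norm{\xi(t)}^2\qquad(s\le t).\label{quad}
\end{gather}
For the first inequality, let $v_i$ be the spectral component of $v$ in $[2^i,2^{i+1})$. It contributes at most $\int_0^\infty2^{i+1}e^{-2^it}\norm{v_i}dt=2\norm{v_i}$, and $\sum\norm{v_i}\le\sqrt N\norm v$. The other claims are checked coordinatewise in an eigenbasis of $\Lambda$.

\begin{lem}\label{rep}
Fix $t\in(0,1]$, and let $g(\tau)=\frac12[\operatorname{sgn}(\tau)\xi(|\tau|)+\xi(2t-\tau)]$ for $\tau\le t$. With $\dot g$ the ordinary derivative away from $\tau=0$,
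\begin{equation}\label{rep:eq}
\Phi(t,0)v=\xi(t)+\int_{-1/2}^t\Psi(t,\tau)A(\tau)^T\dot g(\tau)\,d\tau+O(\sqrt t\norm v).
\end{equation}
Moreover, for $0\le\tau\le t\le1$,
\begin{equation}\label{crude}
\norm{\Phi(t,\tau)}+\norm{P(t)\Lambda}=O(\sqrt N).
\end{equation}
\end{lem}

\paragraph{Proof} Write $\Phi=\Phi(t,\tau)$ and $\Psi=\Psi(t,\tau)$. Wherever $\ddot g=(I+S)g$, equation \eqref{Psi} and $\partial_\tau\Phi=-\Phi(A-PS)$ give
\begin{equation}\label{green}
\frac d{d\tau}\big(\Phi g-\Psi\dot g\big)=-\Phi(A+P)g-\Psi A^T\dot g.
\end{equation}
The large matrix $S$ has cancelled. Our function $g$ satisfies $\ddot g=(I+S)g$ for $\tau\ne0$. At $0$ it jumps by $v$ while $\dot g$ is continuous, and $g(t)=\xi(t)$, $\dot g(t)=0$. Integrating from $s\in[-1,-1/2]$ therefore gives
$$\Phi(t,0)v=\xi(t)-\Phi(t,s)g(s)+\Psi(t,s)\dot g(s)+\int_s^t\big[\Phi(A+P)g+\Psi A^T\dot g\big]d\tau.$$

For $\tau>0$ we have $\norm g\le\norm v$, and for $\tau<0$ we have $g=\frac12e^{\Lambda\tau}(e^{-2\Lambda t}-I)v$. Since $1-e^{-2\lambda t}\le\sqrt{2\lambda t}$, it follows that
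\begin{equation}\label{small}
\norm g_{L^2(-1,t)}+\sup_{[-1,-1/2]}\big(\norm g+\norm{\dot g}\big)=O(\sqrt t\norm v).
\end{equation}
Average the identity over $s$. Bound the terms containing $\Phi$ by \eqref{energy}, and bound the terms containing $\Psi$ at times before $-1/2$ by \eqref{Psi}. This proves \eqref{rep:eq}.

By \eqref{Psi} and \eqref{length} we obtain $\norm{\Phi(t,0)}=O(\sqrt N)$. Moving the time origin to $\tau$ gives the same bound for $\Phi(t,\tau)$. Finally, apply \eqref{green} to $g(\tau)=\xi(t-\tau)$. The boundary term at $t$ is $v-P(t)\Lambda v$, while $\norm g_{L^2}\le\norm v$ and $\norm{\dot g}_{L^1}\le2\sqrt N\norm v$. The same averaging gives $\norm{P(t)\Lambda}=O(\sqrt N)$. \hfill$\square$

\vspace{.3cm}

Lemmas \ref{reduce} and \ref{rep} provide a constant $c_0>0$ such that
\begin{equation}\label{first}
\norm{\tilde x(0)}\le c_0/\sqrt N\quad\Longrightarrow\quad\norm{\tilde x(t)}\le\tfrac23e^{-t/4}\quad\text{for as long as }P\le I.
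\end{equation}
This is the convergence half of Theorem \ref{main}(iii).

The next lemma describes the nonlinear filter on a short initial interval, and serves for both halves of the main result. Put $T=N^{-8}$, $v=\tilde x(0)$, $A_-=A(0^-)$, and
$$J(t)=\int_0^tA(\tau)^T\dot\xi(\tau)\,d\tau,\qquad L(t)=\int_0^t(A_--A(\tau))^T\dot\xi(2t-\tau)\,d\tau.$$
Since the speed of $\xi$ is nonincreasing, $\norm{L(t)}\le2at\norm{\dot\xi(t)}$.

\begin{lem}\label{layer}
Suppose that $A$ is continuously differentiable on $[-1,0)$ with $\norm{\dot A}\le a$, and that $N$ is large enough in terms of $a$. Then, for $0\le t\le T$,
\begin{equation}\label{layer:eq}
\tilde x(t)=\xi(t)+\tfrac12P(0)\big[A_-^T(\xi(t)-v)+J(t)+L(t)\big]+O(N^{-3}\norm v).
\end{equation}
Moreover
\begin{equation}\label{mu}
\mu\le\tfrac12\sup_{[0,T]}\norm J+O(\norm v\sqrt{\log N}).
\end{equation}
\end{lem}

\paragraph{Proof} In \eqref{rep:eq}, integrate by parts on $[-1/2,0]$. By \eqref{Psi}, $\partial_\tau(\Psi A^T)$ is $\Phi$ times a bounded matrix. By \eqref{energy} and \eqref{small}, everything except the boundary term at $0$ is then $O(\sqrt t\norm v)$. Thus, for $t\le1$,
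\begin{equation}\label{rep2}
\begin{aligned}
\Phi(t,0)v={}&\xi(t)+\tfrac12\Psi(t,0)A_-^T(\xi(2t)-v)\\
&+\tfrac12\int_0^t\Psi(t,\tau)A(\tau)^T\big[\dot\xi(\tau)-\dot\xi(2t-\tau)\big]d\tau+O(\sqrt t\norm v).
\end{aligned}
\end{equation}

By \eqref{crude}, $\norm{\partial_\tau\Psi}=O(\sqrt N)$ for $0\le\tau\le t\le1$, and $\norm{\dot P}=O(N)$ on $[0,1]$. As $\Psi(t,t)=P(t)$, we get $\Psi(t,\tau)=P(0)+O(NT)$ for $0\le\tau\le t\le T$. Replacing $\Psi$ by $P(0)$ in \eqref{rep2} costs $O(N^{3/2}T\norm v)$ by \eqref{length}. This gives \eqref{layer:eq} with $\Phi(t,0)v$ on the left.

Next, $\norm\phi\le2a\norm{\tilde x}$, so \eqref{energy} gives
$$\norm{\tilde x(t)-\Phi(t,0)v}\le2a\sqrt T\sup_{[0,T]}\norm{\tilde x}\qquad(t\le T).$$
Once $4a\sqrt T\le1$, this and \eqref{crude} show that the supremum is $O(\sqrt N\norm v)$. The difference is therefore $O(N^{-7/2}\norm v)$, which proves \eqref{layer:eq}.

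For \eqref{mu}, note that every term of \eqref{rep2} is $O(\norm v)$ except the integral containing $\dot\xi(\tau)$. Its part over $[0,\min(t,T)]$ equals
$$\tfrac12\Psi(t,0)J(\min(t,T))+O(NT\norm v).$$
The rest is at most $\frac a2\int_T^1\norm{\dot\xi}\le\frac a4\norm v\sqrt{\log(1/T)}$, by Cauchy--Schwarz and \eqref{length}. \hfill$\square$

\subsection{Proof of Theorem \ref{main}(i)}

Let $N$ be as in Lemma \ref{layer}, and let $\norm v\le\eps$ with $N^{-5}\le\eps\le1$. We claim that under Assumption 4,
\begin{equation}\label{area}
\sup_{[0,T]}\norm J=O(\eps+\eps^2\log N).
\end{equation}

We first derive a differential equation for $J$ driven by $\xi$. Put
$$X(t)=x(0)+\xi(t)+\tfrac12P(0)\big[A_-^T(\xi(t)-v)+J(t)\big],\qquad W(t)=\dv fx(X(t))^T.$$
By \eqref{layer:eq} and $\norm{x(t)-x(0)}\le aT$, we have $\norm{\hat x-X}=O(t\norm{\dot\xi}+N^{-3}\eps)$ on $[0,T]$. The Jacobian is $1$-Lipschitz and independent of time, so the same bound holds for $\norm{A^T-W}$. By \eqref{length},
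\begin{equation}\label{driven}
\dot J=W\dot\xi+\eta,\qquad\int_0^T\norm\eta\,dt=O(\eps^2).
\end{equation}

Let $\omega$ be the measure on $[0,T]$ with density
$$-\dotex\norm\xi^2+\norm\eta+\eps N^{-1/2}\norm{\dot\xi}.$$
Its mass is at most $c_1\eps^2$, for some constant $c_1\ge1$. For $0\le s\le t\le T$ and $w>0$, set
$$D(s,t)=\int_s^t(W(\tau)-W(s))\dot\xi(\tau)\,d\tau,\qquad d(w)=\sup_{\omega([s,t])\le w}\norm{D(s,t)}.$$
Then
\begin{equation}\label{incr}
J(t)-J(s)=W(s)(\xi(t)-\xi(s))+D(s,t)+\int_s^t\eta.
\end{equation}
Suppose $\omega([s,t])\le w\le c_1\eps^2$. By \eqref{quad}, $\norm{\xi(t)-\xi(s)}\le\sqrt w$. Since $\norm W\le a$, \eqref{incr} and the definition of $X$ give
$$\norm{W(t)-W(s)}\le\norm{X(t)-X(s)}\le c_2(\sqrt w+d(w)).$$
An interval $[s,t]$ of mass at most $2w$ can be cut at a point $\tau$ into two intervals of mass at most $w$, and
$$D(s,t)=D(s,\tau)+D(\tau,t)+(W(\tau)-W(s))(\xi(t)-\xi(\tau)).$$
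Therefore $d(2w)\le2d(w)+c_2\sqrt w(\sqrt w+d(w))$. With $w_i=2^i\eps^2/N$ and $d_i=d(w_i)/w_i$, this implies
\begin{equation}\label{rec}
d_{i+1}\le(1+c_2\sqrt{w_i})\,d_i+c_2\qquad\text{whenever }w_i\le c_1\eps^2.
\end{equation}

To start the recursion, take an interval of mass at most $w_0$. On it, the curve $\xi$ has length at most $w_0\sqrt N/\eps=\sqrt{w_0}$. By \eqref{driven}, $J$ and hence $W$ vary by $O(\sqrt{w_0})$ there. Thus $d_0=O(1)$.

It takes $O(\log N)$ steps for $w_i$ to exceed $c_1\eps^2$, and over these steps $\sum\sqrt{w_i}=O(1)$. So \eqref{rec} gives $d(c_1\eps^2)=O(\eps^2\log N)$. Now \eqref{incr} with $s=0$ proves \eqref{area}.

By \eqref{mu} and \eqref{area}, $\mu=O(\eps\sqrt{\log N}+\eps^2\log N)$. Take $\eps=c/\sqrt{\log2N}$, with $c$ so small that this bound is at most $1/6$. Lemma \ref{reduce} then proves the claim for all sufficiently large $N$. The finitely many remaining values of $N$ are covered by \eqref{first}, after decreasing $c$. \hfill$\square$

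\section{Systems on which the filter fails}\label{IV}

We now prove Theorem \ref{main}(ii) and the remaining half of (iii). Section \ref{III} is used with $a=2$, so all constants are absolute.

\subsection{A system with two indistinguishable equilibria}

Let $\nu$ be a unit vector in $\ker C$, and put $z=\nu^Tx$ and $x^*=20\nu$. Fix a smooth function $b$ with
$$b=0\text{ on }(-\infty,0],\qquad b=20\text{ on }[19,\infty),\qquad0\le b'\le2,\qquad|b''|\le1/2.$$
For instance, $b'$ can be a mollified trapezoid of height $2$ with corners at $1,5,11,15$. The drift will be
$$f(x,t)=-x+b(z)\nu+G(x,t).$$
We require that the first and second $x$-derivatives of $G$ have norm at most $1/2$, and that
$$G(0,t)=0\ \text{ for all }t,\qquad\dv Gx(0,t)=0\ \text{ for }t\le0,\qquad G(x^*,t)=0\ \text{ for }t\ge T.$$
Then the Jacobian of $f$ is bounded by $3/2$ and its Hessian by $1$. In particular the filter exists for all time.

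The true state is $x\equiv0$. Before time $0$ the filter is at rest, with
$$A=-I,\qquad P=(I+\Lambda)^{-1}\le I/2.$$
Indeed, this matrix solves $-2P+I-PSP=0$.

Any bound $P>pI$ with $0<p\le1/(3+\norm\Lambda)$ persists in time. At a first time when $Pu=pu$ for a unit vector $u$, we would have $u^T\dot Pu\ge1-3p-\norm Sp^2>0$, which is impossible. This gives the lower bound in Assumption 1 with $\chi=3+\norm\Lambda$.

For $N$ below any fixed constant, it suffices to take $G=0$ and $\hat x(0)=x^*$, where the filter remains. So let $N$ be large. While $P\le I$ we have $\dot P\le4I$. Hence $P\le I$ on $[0,T]$, and \eqref{layer:eq} applies.

\begin{lem}\label{trap}
If $\hat x(T)=x^*+O(N^{-2})$ and $N$ is large enough, then $P(t)\le I$ for all $t$, and $\hat x(t)\to x^*$.
\end{lem}

\paragraph{Proof} From time $T$ on, the constant $x^*$ is a trajectory with the same output as $0$. While $\norm{\hat x-x^*}\le1$, we have $A=-I+\partial G/\partial x$, and so $A+A^T\le-I$. Variation of constants in $\dot P\le AP+PA^T+I$ then gives
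$$P(t)\le e^{-(t-T)}I+\int_T^te^{-(t-\tau)}I\,d\tau=I.$$
Apply \eqref{first} from time $T$, with $x^*$ as the true trajectory. It gives $\norm{\hat x-x^*}\le\frac23e^{-(t-T)/4}$ on the same interval. So the estimate never leaves the unit ball around $x^*$, and both bounds hold for all $t\ge T$. \hfill$\square$

\vspace{.3cm}

It remains to steer the estimate to $x^*$ by time $T$. Among the $N$ dyadic intervals that meet the spectrum of $\Lambda$, discard those starting below $N^9$ and keep every second one of the rest. This yields $k\ge N/3$ orthonormal eigenvectors $u_1,\dots,u_k$, whose eigenvalues satisfy
$$\lambda_1\ge N^9,\qquad\lambda_{i+1}\ge2\lambda_i.$$
Their span $E$ is orthogonal to $\nu$. Write $x_E$ for the orthogonal projection of $x$ on $E$. We take $G$ with values in $E$, depending only on $(x_E,z,t)$, and start from
$$\hat x(0)=v=\frac\eps{\sqrt k}(u_1+\dots+u_k),\qquad0<\eps\le1.$$

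For $w\in E$, the vector $A^Tw$ lies in $E\oplus\RR\nu$, and its component along $\nu$ is $w^T\partial_zG$. The matrix $P(0)$ has norm at most $N^{-9}$ on $E$, and $P(0)\nu=\nu/2$. Also $A_-=-I$. Thus \eqref{layer:eq} becomes, for $0\le t\le T$,
\begin{equation}\label{steer}
\hat x(t)=\xi(t)+\big[Z(t)+O(t\norm{\dot\xi(t)})\big]\nu+O(N^{-3}),
\end{equation}
where
$$Z(t)=\frac14\int_0^t\dot\xi(\tau)^T\,\partial_zG(\hat x(\tau),\tau)\,d\tau.$$
Since $\lambda_1T\ge N$, both $\xi(T)$ and $T\dot\xi(T)$ are exponentially small in $N$. By Lemma \ref{trap}, it is enough to arrange that $Z(T)=20+O(N^{-2})$.

\subsection{The time-invariant example}

Let $H$ be the operator on $E$ whose matrix in the basis $(u_i)$ is
$$H_{ij}=\frac1{\pi(j-i)}\quad(i\ne j),\qquad H_{ii}=0.$$
Hilbert's inequality \cite{MV} states that $\norm H\le1$ for every $k$. Fix a smooth compactly supported function $\beta$ equal to $1$ on $[0,22^2]$, and put
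$$G(x)=\delta\,\beta(\norm{x_E}^2+z^2)\,z\,Hx_E.$$
The first two derivatives of this map are $O(\delta)$, uniformly in the dimension. So a small absolute constant $\delta>0$ meets all the requirements on $G$. In the ball of radius $22$ we have $\partial_zG=\delta Hx_E$.

Pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{positive}
\dot\xi^TH\xi=\frac{\eps^2}{\pi k}\sum_{i<j}\frac{\lambda_j-\lambda_i}{j-i}\,e^{-(\lambda_i+\lambda_j)t}\ge0.
\end{equation}
The integral of this function over $[0,\infty)$ is $\eps^2B$, where
$$B=\frac1{\pi k}\sum_{i<j}\frac1{j-i}\,\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\ge\frac1{3\pi k}\sum_{l=1}^{k-1}\frac{k-l}l\ge\frac{\log k-1}{3\pi}.$$
Choose $\eps$ so that $\delta\eps^2B=80$. Then $\eps=O(1/\sqrt{\log N})$.

By \eqref{steer}, $\hat x_E=\xi+O(N^{-3})$ on $[0,T]$. As long as $\norm{\hat x}\le22$, this and \eqref{length} give
$$Z(t)=\frac\delta4\int_0^t\dot\xi^TH\xi\,d\tau+O(N^{-2}).$$
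The main term lies in $[0,20]$ by \eqref{positive}. So \eqref{steer} gives $\norm{\hat x}\le20+O(\eps+N^{-2})<21$, and the formula for $Z$ remains valid up to time $T$. By \eqref{positive} again, the main term at time $T$ differs from $20$ by at most $20e^{-2N}$. Hence $Z(T)=20+O(N^{-2})$.

The drift is time-invariant, the true state is at rest, and $A$ is constant before time $0$, so Assumption 4 holds. This proves Theorem \ref{main}(ii). \hfill$\square$

\subsection{Time-varying systems and arbitrary initial covariances}

If $f$ may depend on time, its Jacobian can be aligned with the velocity of the staircase. Let $\vartheta$ be smooth, with values in $[0,1]$, supported in $(0,T)$, and equal to $1$ on $[1/(2\lambda_k),1/\lambda_1]$. Put
$$G(x,t)=\tfrac12\,z\,\vartheta(t)\,\dot\xi(t)/\norm{\dot\xi(t)},$$
extended by zero for $t<0$. This map meets the requirements above and does not depend on $\eps$.

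The intervals $(1/(2\lambda_i),1/\lambda_i)$ are disjoint. On the $i$th one, the $i$th coordinate of $\xi$ changes by $(e^{-1/2}-e^{-1})\eps/\sqrt k\ge\eps/(5\sqrt k)$. Therefore
$$Z(T)=\frac18\int_0^T\vartheta\norm{\dot\xi}\,dt\ge\frac{\eps\sqrt k}{40}.$$
Since $Z(T)$ is proportional to $\eps$, it equals $20$ for some $\eps\le800/\sqrt k$. This completes the proof of Theorem \ref{main}. \hfill$\square$

\begin{rem}\label{cold}
If $P(0)$ is not required to come from a running filter, the order $\chi^{-1/2}$ cannot be improved, even for a time-invariant planar system with bounded Jacobian and one linear output.
\end{rem}

\paragraph{Proof} Take $n=2$, $\nu=(0,1)^T$, $G=0$, $S=\operatorname{diag}(\sigma^2,0)$ and $x\equiv0$. Put $M=\operatorname{diag}(\sqrt\sigma,1)$, $Y=M\hat x$ and $\Pi=MPM$, and use the time $\theta=\sigma t$. With $u=(1,0)^T$, the filter equations read
$$Y'=-\Pi uu^TY+O(1/\sigma),\qquad\Pi'=uu^T-\Pi uu^T\Pi+O(1/\sigma),$$
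uniformly on bounded sets. The limit system has the solution
$$Y=\begin{pmatrix}-80e^{-\theta}\\20(1-e^{-2\theta})\end{pmatrix},\qquad\Pi=\begin{pmatrix}1&e^{-\theta}/2\\e^{-\theta}/2&(3+e^{-2\theta})/8\end{pmatrix}.$$
Start the filter from its initial value. Fix a large $\theta$, and then take $\sigma$ large. We have $P\le I$ up to time $\theta/\sigma$, and at that time $\norm{\hat x-x^*}_{P^{-1}}=\norm{Y-x^*}_{\Pi^{-1}}<1$.

In the unit ball around $x^*$, the drift is affine with Jacobian $-I$. So $P\le I$ persists as in Lemma \ref{trap}, and $\hat x\to x^*$ by \eqref{Vdot}. Finally, $\norm{\hat x(0)}=80/\sqrt\sigma$, and the initial bound $P>I/(6\sigma)$ persists, so Assumption 1 holds with $\chi=6\sigma$. \hfill$\square$

\section{Links with previous work}\label{V}

\subsection{Two different obstructions}

The example of Theorem \ref{exact} is an obstruction for every observer, because the output does not separate two nearby trajectories. The positive half of that theorem is a small refinement of known arguments. It combines the Lyapunov function of \cite{reif} with the finite-error version of the completion of squares in equation (7) of \cite{BS}. The factor $2$ comes from using a Taylor remainder in place of a difference of Jacobians.

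The example of Theorem \ref{main}(ii) is a failure of the filter itself. Its drift satisfies $\norm{f(x)+x}\le\norm x^2/2$, so an uncorrected copy of the system converges to the true state from any error less than $2$. With accurate sensors and exact measurements, the EKF is carried to a wrong equilibrium from an error that tends to zero as $N$ grows.

\subsection{Comparison of the guaranteed radii}

Table \ref{table} collects the results for linear outputs. Its first row is the evaluation of \cite{reif} given in Table 1 of \cite{BS}. The second and third rows are suprema over the convergence rate. The guarantees in the last two rows hold at the rate $\underline q/(4\overline p)$ used in that table.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Assumptions}&\textbf{Radius}&\textbf{Optimal}\\
\hline
Lyapunov \cite{reif}&1, 2&$\chi^{-1}/4$&no\\
\hline
Contraction \cite{BS}&1, 2&$\chi^{-1/2}/2$&within a factor $2$\\
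\hline
Theorem \ref{exact}&1, 2&$\chi^{-1/2}$&yes\\
\hline
Corollary \ref{cor}&1--3&$c(a)/\sqrt{\min(m,\log\chi)}$&up to constants\\
\hline
Corollary \ref{cor}&1--4&$c(a)/\sqrt{\log(1+\min(m,\log\chi))}$&up to constants\\
\hline
\end{tabular}
\caption{Radii for $m$ linear outputs, in units of $\underline q/(\kappa_A\overline p)$.}\label{table}
\end{table}

Fix $a$, $\underline q$, $\overline p$ and $\kappa_A$. By \eqref{Schi}, the first three radii tend to zero as soon as one sensor becomes arbitrarily accurate. For a given number of outputs, the last two stay bounded below uniformly in $R$. As in \cite{BS}, the upper bound on $P$ remains a hypothesis of the convergence statements, although it is proved in the examples. We have not optimized the dependence on $a$.

Other works relax Assumption 1 in different directions. Krener \cite{krener} proves local convergence for uniformly observable systems. Afshar, Germ and Morris \cite{AGM} prove local exponential stability under stabilizability and detectability conditions, including in infinite dimension. These results concern a fixed tuning. The bounds of \cite{DKT,KBMS} for the stochastic filter are global, but they require global contraction of the drift or of the corrected drift. To our knowledge, no earlier work gives the sharp dependence of the basin on the sensors.

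\subsection{Origin of the tools}

That a fast linear transient can shrink a nonlinear basin is the peaking phenomenon \cite{SK}. Bounded peaking in the dual linear time-invariant problem, the regulator with cheap control, was studied by Francis and Glover \cite{FG}. The length of the curve $e^{-\Lambda t}v$ was studied by Gupta, Balakrishnan and Ramdas \cite{GBR}, who show that its worst-case order is the square root of the smaller of the dimension and the logarithm of the condition number. The first bound in \eqref{length} and the length estimate in the time-varying example are versions of their result.

The halving argument leading to \eqref{rec} is the classical one for Young integrals and the differential equations they drive \cite{young,lyons}. It is used here at the critical exponent $2$, where each halving costs an additive constant. The matrix $H$ is the standard witness that triangular truncation of $k\times k$ matrices has norm of order $\log k$ \cite{KP}. Lemma \ref{layer} brings these tools to bear on the coupled equations for the estimate and the covariance: by correcting the coordinates in order of sensor accuracy, the EKF in effect performs such a truncation on the Hessian of the drift.

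\end{document}
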